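\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Hy}{\mathcal{H}}

\title{Implicit collusion in repeated poker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study long matches of multiplayer poker in which the seats rotate, folded cards stay hidden, and the players have neither side payments nor a private channel. Consider any finite poker game in which a player can always escape with the loss of her forced bet and the pot can be conceded to any seat, for example Holdem with fixed stacks. If the match has a small probability of ending after each round, we show that, in the limit, the sequential equilibrium profits fill the whole simplex in which no player loses more than her opponents could force her to lose as a team. For three players and long matches of known length, either the same is true or every sequential equilibrium gives every player zero. The first alternative holds for standard three player Kuhn poker.

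We then study Billingham's one-third street Kuhn poker. We show that long matches of known length fill the whole triangle for every pot size $P>2$, including those for which a single hand has unique equilibrium profits. We find the triangle in closed form for $P\leq(3+\sqrt{13})/2$ and for $P\geq 9$, and for the remaining pot sizes if the players may talk openly between hands. For $P\geq9$ it is strictly larger than the region given by the one-hand minmax values, because two players can turn their folded cards into a secret key.
\end{abstract}

\section{Introduction}
Almost all theoretical work on multiplayer poker concerns a single hand. The usual test case is three player Kuhn poker \cite{RS}, for which equilibria have been found analytically \cite{SGS,B1,B2} and numerically \cite{B3,Ganz}. Poker is, however, played in long matches. With two players this does not change the equilibrium profits. With three, Szafron, Gibson and Sturtevant \cite{SGS} found that one player may be able to move profit between the others without leaving equilibrium. Billingham \cite{B1} solved a single hand of the one-third street game for every pot size $P$, found the same freedom when $P=5$ or $P\geq P^*\equiv\frac12(5+\sqrt{73})$, and pointed out that it allows an alliance to profit when the seats rotate. He also identified two obstacles to an analysis of the repeated game. The third player can retaliate, and betting frequencies are never observed, only estimated from the cards that happen to be shown. In \cite{B2} he raised the question of implicit collusion, in which all signalling takes place within the rules and no winnings are shared. How far can such collusion go when every player cares only about her own chips?

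The standard folk theorems do not answer this. The theorem of Beno\^{\i}t and Krishna \cite{BK} for a known horizon needs observable strategies and several one-shot equilibrium payoffs; extensions to public signals are given in \cite{CT,HR}. The discounted theorems for public \cite{FLM} and private \cite{Sug} monitoring need statistical identification conditions and a full dimensional set of payoffs, which a zero sum game does not have. The dimension condition is removed for public strategies in \cite{FLT}, and undiscounted Nash equilibria, whose threats need not be credible, are studied for observable payoffs in \cite{Tom}. Moreover, when players have private information the one-shot minmax need not be the right lower bound, since opponents may be able to correlate their play in secret \cite{GT,GH}. Work on teams in poker usually grants or forbids such correlation by assumption \cite{CG}.

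In this paper we find the limiting set of equilibrium profits, with unrestricted strategies and with the information that the players really have. In Section~\ref{sec_gen} (details in Appendix~\ref{ap_gen}) we treat general poker games, with no assumption about which cards are shown. Under a mild condition on the betting, any loss that the other players could force on one player as a team can be approached in exact sequential equilibrium when the match has a random length. For three players and a known length there is an all-or-nothing law. In Section~\ref{sec_kuhn} we turn to the game of \cite{B1}, where the folded cards have two unexpected effects. They defeat backward induction, so that collusion is possible for every $P>2$ (details in Appendix~\ref{ap_seg}). They also provide a secret key, which lets us find the limiting set exactly, except for a bounded range of pot sizes in which we need open table talk (details in Appendix~\ref{ap_kappa}).

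\section{Repeated multiplayer poker}\label{sec_gen}
By a {\em poker game} for $n\geq3$ players we mean the following. A deal is drawn from a finite set. The players then move through a finite betting tree, which is the same for every deal, and everyone sees every action. The profits depend on the deal and the betting, sum to zero, and are seen by everyone at the end of the hand. The players have perfect recall, but we assume nothing else about who sees which cards, or when.

A {\em round} consists of $n$ hands, with the seats rotated by one place after each. Deals are independent and stacks are reset after every hand. A match of {\em known length} has $T$ rounds. A match of {\em random length} ends after each round with probability $1-\delta$. Each player maximises her expected total profit, and her {\em profit per hand} is this divided by the expected number of hands. There is no public lottery and no correlation device. We use sequential equilibrium \cite{KW}, so that every threat must be credible. We write $\Eq_T$ for the set of vectors of expected total profits in sequential equilibria of the $T$ round match. It lies in $\Hy=\{v:\sum_i v_i=0\}$, and all interiors and balls are taken in $\Hy$.

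Let $\mu_i(T)$ be the minmax value of Player $i$ in the whole $T$ round match. This is the least total profit to which her opponents can hold her when she knows their strategies and plays a best reply. The opponents randomise independently, but each may use everything that he has seen. We check in Appendix~\ref{ap_prelim} that
\begin{equation}
-\kappa\equiv\lim_{T\to\infty}\frac{\mu_i(T)}{nT}=\inf_T\frac{\mu_i(T)}{nT}\label{eqn_kappa}
\end{equation}
does not depend on $i$, and that $\kappa\geq0$. Thus $\kappa$ is the loss per hand that can be forced by opponents who care about nothing else. We define the simplex
\[
\Delta=\{v\in\Hy: v_i\geq-\kappa\mbox{ for all }i\}.
\]

A {\em script} prescribes the betting in each hand of a round, whatever the cards. Our only assumption on the betting is
\begin{itemize}
\item[(S)] $\Delta$ lies in the convex hull of the profits per hand of the scripts.
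\end{itemize}
We call a game {\em conventional} if a player can always limit her loss to her forced bet (ante or blind), and if for each seat there is a betting sequence that concedes the pot to that seat, so that it wins exactly the other forced bets whatever the cards. Holdem, Omaha, Leduc and full street Kuhn poker, with finitely many bet sizes, are all conventional. Conventional games satisfy (S). Indeed, if $\alpha$ is the mean forced bet then $\kappa\leq\alpha$, whilst conceding every pot to one player gives $-\alpha$ per hand to each of the others.

\begin{theorem}\label{thm_folk}
Consider a poker game that satisfies {\rm (S)}.
\begin{enumerate}
\item[(i)] The profits per hand in every Nash equilibrium of a match of known length lie in $\Delta$. For a match of random length, their distance from $\Delta$ tends to zero uniformly as $\delta\to1$.
\item[(ii)] Every interior point of $\Delta$ is the profit per hand in a sequential equilibrium of the match of random length, for all $\delta$ close enough to one.
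\item[(iii)] Suppose that some $\Eq_T$ has an interior point or, if $n=3$, merely that some $\Eq_T$ contains a line segment. Then every interior point of $\Delta$ is the profit per hand in a sequential equilibrium of every long enough match of known length.
\end{enumerate}
\end{theorem}
Parts (i) and (ii) show that the sets of Nash and of sequential equilibrium profits per hand both converge to $\Delta$ as $\delta\to1$. (If $\kappa=0$ then $\Delta=\{0\}$, and (i) says everything.) For a known length we have the following alternative.

\begin{theorem}\label{thm_all}
In a conventional three player game, either $\Eq_T=\{0\}$ for every $T$, or $\kappa>0$ and $\Eq_T/3T\to\Delta$ as $T\to\infty$. The second case holds for standard three player Kuhn poker (full street, four cards, $P=3$).
\end{theorem}
An arbitrarily small transfer of profit in a single hand, such as that found in \cite{SGS}, is therefore enough to support the most damaging collusion that is possible in a long match.

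The equilibria work without any estimation of frequencies. Since chip counts are public, the players can keep a ledger of what each is owed in the rest of the match. Since the game is zero sum, the ledger can redistribute the winnings from a block of hands in any way at all. In particular, it can make the allies share their joint winnings equally, so that for the length of the block they really are a team. A theorem of von Stengel and Koller \cite{SK} then makes their best joint strategy part of an equilibrium, however it uses their private information. Debts are repaid by scripts, from which any departure is obvious. The ledger is controlled by the geometric method of \cite{APS,FLM}.

\section{Repeated one-third street, three player Kuhn poker}\label{sec_kuhn}
In the game of \cite{B1}, each player puts $P/3$ units in the pot and receives one card from the deck A $>$ K $>$ Q $>$ J. Seat 3 either checks, and all three cards are shown, or bets one unit. After a bet, Seat 1 and then Seat 2 call or fold. If both fold, Seat 3 takes the pot and no card is shown. Otherwise the players who have not folded show their cards and the best card wins. We take $P>2$, so that bluffing matters. We also consider the game {\em with table talk}, in which, after each hand, every player may say one bit that everyone hears.

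\subsection{Matches of known length}
When $P<5$ or $5<P<P^*$, all equilibria of a single hand give the same profits \cite{B1}. If every card were exposed after each hand, backward induction would then give $\Eq_T=\{0\}$ for all $T$. With the folded cards hidden, the opposite extreme holds.

\begin{theorem}\label{thm_kuhn}
In one-third street Kuhn poker with any $P>2$, with or without table talk, $\kappa>0$, condition {\rm (S)} holds and some $\Eq_T$ contains a line segment. The sequential equilibrium profits per hand therefore converge to the whole triangle $\Delta$, both as $T\to\infty$ and as $\delta\to1$.
\end{theorem}
When $P<5$, three hands are enough to break the induction. A player who has folded signals something about her old card by her choice of bluffing card in a second hand. The other player who folded then varies his bluffing frequency in a third hand, in a way that averages out for the only opponent who could exploit it. This changes the value of folding K in the first hand. The idea that private information can create incentives through a mixed equilibrium in the last period appears in the examples of Kandori \cite{Kan} and of Mailath, Matthews and Sekiguchi \cite{MMS}. Here it arises from the rules of poker, and Theorem~\ref{thm_folk} magnifies it into a full folk theorem.

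\subsection{The cost of facing an alliance}
It remains to find the size of the triangle. Let
\[
D=P^2+P+1,\qquad P_0=\tfrac12\left(3+\sqrt{13}\right)\approx3.30,
\]
so that $P_0$ is the positive root of $P^2-3P-1$, and let
\begin{equation}
\kappa_0=\frac{P-2}{36P(P+1)},\qquad
\bar\kappa=\kappa_0+\frac{\max\{0,\,P^2-3P-1\}}{36(P+1)D}.\label{eqn_kbar}
\end{equation}

\begin{theorem}\label{thm_kappa}
In one-third street Kuhn poker with $P>2$, we have $\kappa_0\leq\kappa\leq\bar\kappa$. Moreover, $\kappa=\bar\kappa$ if $P\leq P_0$, if $P\geq9$, or if table talk is allowed. For $P>P_0$, the mean over the three seats of the one-hand minmax values, against opponents who randomise independently, is strictly greater than $-\bar\kappa$.
\end{theorem}
The bound $\kappa\leq\bar\kappa$ holds even against allies who share an unlimited secret random key. In the stated cases they therefore have no need of one. For $P\geq9$ there are sequential equilibria in which a player earns less than her mean one-hand minmax value. For example, when $P=9$, the main case simulated in \cite{B1}, $\kappa=557/147420\approx0.0038$, whereas switching between one-hand equilibria can cost her at most $1/468\approx0.0021$ per hand.

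The extra loss for $P>P_0$ comes from a squeeze when the victim is in Seat 2. In a secretly chosen fraction $2/D$ of these hands, Seat 3 always bluffs with Q and Seat 1 calls with J, representing A. The key that selects these hands is made when the victim is in Seat 1. After she folds, the ally in Seat 2 folds A and Q and calls with K and J. This looks absurd, but it only moves chips between the allies, which the ledger repays. When the hand ends without a showdown, both allies know which of them held A, and the victim does not. The use of a deal of cards as a source of secret bits is due to Fischer, Paterson and Rackoff \cite{FPR}, and the balance between making and spending secret correlation to Gossner and Tomala \cite{GT} (see also \cite{VG}). In our setting the victim can also interfere with the production of the key, and we must show that this does not pay.

\section{Conclusions}
We have shown that, in a long match of a conventional poker game with a random end, the assumption that the opponents are selfish and sequentially rational gives a player no protection beyond what she has against a dedicated team. The same is true for long matches of known length in standard three player Kuhn poker, and in the one-third street game for every $P>2$. Uniqueness of the equilibrium profits in a single hand is no safeguard, and neither is the one-hand minmax value. In both cases the cause is that folded cards are not shown.

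We have not found $\kappa$ for the one-third street game without table talk when $P_0<P<9$, where we have only the bounds in Theorem~\ref{thm_kappa}, nor for the full street game. We also do not know which case of Theorem~\ref{thm_all} holds for Holdem. Finally, our results say which outcomes are consistent with rational play, and not which of them adaptive players would reach.

\appendix
\section{Repeated poker: The limiting set of profits}\label{ap_gen}
We use two facts from \cite{KW}. Every finite game with perfect recall has a sequential equilibrium. Also, any limit as $\epsilon\to0$ of Nash equilibria of the games in which every action must have probability at least $\epsilon$ is a sequential equilibrium.

\subsection{Preliminaries and the upper bound}\label{ap_prelim}
The opponents can treat two parts of a match separately, so $\mu_i(T+T')\leq\mu_i(T)+\mu_i(T')$, which gives (\ref{eqn_kappa}). A match of $T+1$ rounds contains $nT$ consecutive hands in which Player $i$ takes the seats in the order in which Player $j$ takes them in a $T$ round match. Hence $\mu_i(T+1)\leq\mu_j(T)+O(1)$, and $\kappa$ does not depend on $i$. Playing a fixed one-hand equilibrium throughout a round gives everyone zero, so $\kappa\geq0$. Every Nash equilibrium of the $T$ round match gives Player $i$ at least $\mu_i(T)\geq-nT\kappa$, which is the first part of Theorem~\ref{thm_folk}(i).

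For the second part, take a Nash equilibrium of the match of random length in which Player $i$ expects a total of $V$. Let $M$ bound the absolute profit in a round, and let $k=\lceil(1-\delta)^{-1/2}\rceil$. In a very long match, let her opponents play in epochs, starting their equilibrium strategies afresh in each. After every $k$ rounds of an epoch they insert a spare round, which these strategies ignore. In it, one opponent uses the first action of a hand to announce a private coin toss, which continues the epoch with probability $\delta^k$. The mean length of an epoch is $(k+1)/(1-\delta^k)$. Since
\[
\sum_{t\geq0}\left(\delta^{k\lfloor t/k\rfloor}-\delta^t\right)\leq k,
\]
and each term is non-negative, Player $i$ expects at most $V+Mk+M/(1-\delta^k)$ from each epoch, whatever has gone before. Wald's identity now gives
\[
-n\kappa\leq\frac{(1-\delta^k)(V+Mk)+M}{k+1}=(1-\delta)V+o(1)\quad\mbox{as }\delta\to1,
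\]
uniformly because $(1-\delta)|V|\leq M$. This proves (i).

We will often join equilibria together. The {\em record} of some hands is their betting and their profits, and is public. Suppose that the strategies in a block of hands depend on earlier hands only through their record, and choose the trembles that define the beliefs in the same way. Given the record, play in the block is then independent of all earlier private information, so beliefs about the block are those of the block played on its own. Sequential rationality can therefore be checked one block at a time. In particular,
\begin{equation}
0\in\Eq_T,\qquad \Eq_T+\Eq_{T'}\subset\Eq_{T+T'},\qquad \sigma\Eq_T\subset\Eq_{T+1}\label{eqn_sum}
\end{equation}
for every cyclic shift $\sigma$ of the players. For the last inclusion, start the $T$ round equilibrium part of the way through the first round, and play a fixed one-hand equilibrium in the $n$ hands left over.

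\subsection{Contracts}
Fix an interior point $v$ of $\Delta$. Choose $m$ so that the vector $g=nmv$ has $g_i>\mu_i(m)$ for all $i$. A {\em block} now means $m$ rounds. We write $y$ for its record and $r(y)\in\Hy$ for its total profits.

\begin{lemma}\label{lem_team}
If the payoffs in a block are $r_i$ for Player $i$ and $-r_i/(n-1)$ for each other player, then there is a sequential equilibrium in which Player $i$ expects $\mu_i(m)$.
\end{lemma}
\begin{proof}
This is the theorem of \cite{SK}, applied with trembles. Require every action to have probability at least $\epsilon$. The realisation plans of each player form a polytope, and $U=\E r_i$ is affine in each player's plan. Write $p$ for the plan of Player $i$ and $x=(x_j)_{j\neq i}$ for the others. Let $x^*$ minimise $\max_pU(p,x)$, let $B$ be the polytope of best replies to $x^*$, and put
\[
L(p,x)=\sum_{j\neq i}\left\{U(p,x_j,x^*_{-j})-U(p,x^*)\right\}.
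\]
The function $\max_pU$ is the maximum of finitely many polynomials. Its one-sided derivative at $x^*$ in the direction $x-x^*$ is $\max_{p\in B}L(p,x)$, which must be non-negative. Since $L$ is affine in $p$ and in $x$, the minimax theorem gives $p^*\in B$ with $L(p^*,x)\geq0$ for all $x$. Changing one $x_j$ at a time shows that $(p^*,x^*)$ is a Nash equilibrium of the constrained game. Its value tends to $\mu_i(m)$ as $\epsilon\to0$, by uniform continuity, and we take a convergent subsequence of the behaviour strategies.
\end{proof}

A {\em contract} is a function $u(y)\in\Hy$, together with a sequential equilibrium of the block when the payoffs are $u$ instead of $r$. If $\bar u$ is the expectation of $u$ in this equilibrium, we put
\begin{equation}
z(y)=r(y)-u(y)+\bar u-g.\label{eqn_z}
\end{equation}

\begin{lemma}\label{lem_contract}
There are constants $\eta,C>0$ and a finite set of contracts such that, for every unit vector $\lambda\in\Hy$, one of them has $\lambda\cdot z(y)\geq2\eta$ and $|z(y)|\leq C$ for all $y$.
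\end{lemma}
\begin{proof}
There are finitely many records. By compactness of the unit sphere, it is enough to find for each $\lambda$ a contract with $\lambda\cdot z(y)>0$ for all $y$. Let $a_i\in\Hy$ be the unit vector for which $a_i\cdot x$ is a positive multiple of $x_i$ on $\Hy$.

If $\lambda=-a_i$, use the contract in Lemma~\ref{lem_team}. It has $z_i(y)=\mu_i(m)-g_i<0$ for all $y$, as required.

Otherwise $1+\lambda\cdot a_i>0$ for every $i$. By (S), some script, repeated $m$ times, has expected total profits $s$ with $\lambda\cdot s>\lambda\cdot g$. Let $u=r$ if the script is followed, and $u=r-M(\lambda+a_i)$ if Player $i$ is the first to depart from it. The $i$th component of $\lambda+a_i$ is positive. Working backwards along the script, we see that for large $M$ every sequential equilibrium follows it, whatever the cards. Thus $\bar u=s$, and $z$ is either $s-g$ or $s-g+M(\lambda+a_i)$. In each case $\lambda\cdot z>0$.
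\end{proof}

\subsection{The ledger}
Let $R>\max\{C,\,C^2/(2\eta),\,|g|\}$, and write $B(x,R)$ for the closed ball. If $0\leq s\leq R+\eta$ and $z$ comes from the contract for $\lambda$, then
\begin{equation}
|s\lambda-z|^2\leq s^2-4\eta s+C^2\leq\max\{C^2,\,R^2-2\eta R+C^2\}<R^2,\label{eqn_ball}
\end{equation}
since the quadratic takes its maximum at an end of the interval.

Suppose that $B(x,R)\subset\Eq_T$. Take any $w\in B(x+g,R+\eta)$ and write $w=x+g+s\lambda$. In a match of $T+m$ rounds, let the players follow the contract for $\lambda$ in the first block, and then an equilibrium with total profits
\[
w'(y)=w-g-z(y).
\]
This exists by (\ref{eqn_ball}). By (\ref{eqn_z}), $r(y)+w'(y)=u(y)+w-\bar u$. Up to constants, the players therefore face exactly the payoffs of the contract, so we have a sequential equilibrium, and its expected profits are $w$. Hence
\begin{equation}
B(x,R)\subset\Eq_T\implies B(x+g,R+\eta)\subset\Eq_{T+m}.\label{eqn_grow}
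\end{equation}

If $n=3$, a cyclic shift rotates the plane $\Hy$ through $120^\circ$, so by (\ref{eqn_sum}) a segment in one $\Eq_T$ gives a parallelogram in another. Under either hypothesis of (iii), repeated addition then gives $B(x,R)\subset\Eq_{T_1}$ for some $x$ and $T_1$. By (\ref{eqn_sum}) and (\ref{eqn_grow}), $\Eq_T$ contains $B(x+kg,R+k\eta)$, where $k=\lfloor(T-T_1)/m\rfloor$. The distance from $nTv$ to $x+kg$ is bounded, so $nTv\in\Eq_T$ for all large $T$. This proves (iii).

For a match of random length, let $r_\delta$ be the total profits in a block with round $t=0,\ldots,m-1$ weighted by $\delta^t$. Define $z_\delta$ by (\ref{eqn_z}) with $r_\delta$ in place of $r$, and let $x=g/(1-\delta^m)$. If the profits promised at the start of a block are $w=x+s\lambda\in B(x,R)$, the players follow the contract for $\lambda$ and are then promised
\[
w'=\delta^{-m}(w-g-z_\delta)=x+\delta^{-m}(s\lambda-z_\delta).
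\]
Since $z_\delta\to z$ uniformly, (\ref{eqn_ball}) shows that $w'\in B(x,R)$ for $\delta$ close to one. Again $r_\delta+\delta^mw'=u+w-\bar u$. The promises are bounded and $\delta<1$, so they equal the expected profits, and no deviation in any number of blocks is profitable. Finally, $|x-nv/(1-\delta)|\leq|g|<R$, so we may start from $w=nv/(1-\delta)$. This proves (ii).

\subsection{The all-or-nothing law}
Suppose that, in a conventional three player game, some $\Eq_T$ contains a non-zero vector. It has a negative component, so $\alpha\geq\kappa>0$. By (\ref{eqn_sum}), for large $T'$ the set $\Eq_{T'}$ contains zero and, for each player, a vector in which her profit is as negative as we please. We use these to enforce three preliminary rounds.

The betting sequences that concede the pot to Seat 1 and to Seat 2 are different. Let Player $i$ be the player who, in the first hand, acts at the node where they part. She may choose either. The other one is used in the first hand of the second round, and the remaining pots of these two rounds are conceded in a fixed way. In the third round, every pot is conceded to one or the other of her opponents, according to her choice. If all this is followed, the last $T'$ rounds give zero. Otherwise they give a large loss to the first player who departs. After a departure, the players finish the hand in any sequential equilibrium of the game that starts at that node with the prior distribution of deals, and use one-hand equilibria until the third round ends. These beliefs are consistent, by trembles that do not depend on the cards.

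No departure is profitable, and Player $i$ has the same total for both choices whatever her cards. She may therefore choose with any fixed probability, which gives a segment in $\Eq_{T'+3}$. Theorem~\ref{thm_folk} now proves the alternative in Theorem~\ref{thm_all}. Standard Kuhn poker is treated in Appendix~\ref{ap_full}.

\section{Kuhn poker: Segments of equilibrium profits}\label{ap_seg}
We first check (S) for the one-third street game. Let Seat 3 always bet, let one chosen player always call, and let the others always fold. The profits per hand are $P/3$ for her and $-P/6$ for each of the others. Appendix~\ref{ap_one} shows that $0<\kappa_0\leq\kappa\leq\bar\kappa<P/6$, so (S) holds. To prove Theorem~\ref{thm_kuhn} it remains to find a segment. Table talk can be ignored by all the players, so we may assume that there is none.

We use the notation of \cite{B1}. Seat 3 bets A, checks K, and bluffs with the {\em low cards} J and Q at frequencies $b_J$ and $b_Q$. Seat 1 calls with K and Q at frequencies $c_K$ and $c_Q$. Seat 2 calls with K at frequency $d_K$ after a fold. Both always call with A, and make no other calls. Put
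\[
b=b_J+b_Q,\qquad\beta=\frac1{P+1},\qquad\theta=\frac{2P-4}{P+1}.
\]
The gains from betting or calling rather than checking or folding, summed over the six deals in which the player holds the given card, are as follows (compare \cite[Appendix A]{B1}).
\begin{center}
\begin{tabular}{|l|l|}
\hline
Seat 3 with A & $2c_Q+2c_K+(2-c_Q)d_K$\\
Seat 3 with K & $c_Q-4$\\
Seat 3 with Q & $(P+1)(\theta-c_K-d_K)$\\
Seat 3 with J & $(P+1)\{\theta-c_K-d_K-c_Q(1-d_K)\}$\\ \hline
Seat 1 with K & $Pb-2$\\
Seat 1 with Q & $Pb_J-2$\\ \hline
Seat 2 with K after a fold & $(P+1)(b-b_Jc_Q)-2+c_Q$\\
Seat 2 with Q after a fold & $(P+1)b_J(1-c_K)-2+c_K$\\
Seat 2 with K after a call & $(P+2)b_Jc_Q-b-c_Q$\\ \hline
\end{tabular}
\end{center}
The remaining decisions (calling with A, folding J, and folding Q after a call) are optimal under any beliefs.

Each construction below uses a {\em standard} one-hand equilibrium except in a few specified hands after specified public outcomes. Those outcomes, and the decisions in the table, have positive probability when the opponents follow their strategies, whichever hidden cards the player herself bet or folded on the way. The beliefs that matter are therefore given by Bayes' rule, and uniform trembles supply the rest.

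\subsection{$2<P<5$}
Here $0<\theta<1$. We always take $c_K=c_Q=0$, so that the expected profits of the three seats satisfy
\begin{gather}
24E_1=-(P-2)b,\qquad 24E_2=-(P-2)b+d_K\{(P+1)b-2\},\nonumber\\
24E_3=(P+1)(\theta-d_K)b+2d_K.\label{eqn_E}
\end{gather}
The standard equilibrium has $b_J=b_Q=\beta$ and $d_K=\theta$. Name the players $X$, $Y$ and $Z$, and select three hands, in order, in which Seats 1, 2 and 3 are taken by $(Z,X,Y)$, $(Y,Z,X)$ and $(X,Y,Z)$. Let $x$, $y$ and $z$ be their cards in the first of these. Let $\epsilon>0$ be small.

\begin{enumerate}
\item In the first hand, $Y$ uses $b_J=b_Q=t$, with $t$ to be determined, and $X$ uses $d_K=\theta$. Unless the betting is bet/fold/fold, all later play is standard.
\item In the second hand, $X$ uses $(b_J,b_Q)=(2\beta,0)$, $(0,2\beta)$ or $(\beta,\beta)$ according as $x$ is J, Q or K. If she folded A, she plays a best reply. $Z$ uses $d_K=d(z)$, to be determined, with $d(\mathrm A)=\theta$. We say that {\em message $L$ is sent} if the betting is bet/call/fold, $X$ shows the low card $L$ and $Y$ shows A. If no message is sent, all later play is standard.
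\item In the third hand, after message $L$, $Y$ uses $d_K=\theta$ and $Z$ uses
\[
b_J=b_Q=\beta-\frac{12\psi(z)}{P-2},\qquad
\psi(L)=-2\epsilon,\quad\psi(\mathrm K)=(1-\theta)\epsilon,\quad\psi=0\mbox{ otherwise}.
\]
By (\ref{eqn_E}), this gives $X$ an extra profit $\psi(z)$.
\end{enumerate}

We check the incentives backwards. In the third hand, $Z$ is indifferent about bluffing and receives his standard profit, and $X$ is right to fold K and Q since $2\beta P<2$. From the point of view of $Y$, the message shows that $x$ is $L$ or K. The only deals with $\psi\neq0$ are then $(x,z)=(L,\mathrm K)$ and $(\mathrm K,L)$, and her own card $y$ allows either both or neither. Their likelihoods are in the ratio $2\beta:(1-\theta)\beta$, so her expectation of $\psi$ is zero for every $y$. She is therefore indifferent with K and receives her standard profit.

In the second hand, $b=2\beta$ for each $x\in\{\mathrm J,\mathrm Q,\mathrm K\}$. Thus $Y$ and $Z$ are playing best replies and receive their standard profits, whatever $y$ and $z$ are. Now consider $X$. If $x=\mathrm K$, then $z$ is equally likely to be J or Q, and either message is worth $\rho(\mathrm K)=-\epsilon$ to her. If $x$ is low, then $z=\mathrm K$ with probability $\pi=(1+t)/(2+t)$, and otherwise $z$ is the other low card. Message $x$ is then worth $\rho(x)=\pi(1-\theta)\epsilon$, and the other message is worth $2(1-\pi)\epsilon$ less. A bluff sends a message in two of the six deals, so her prescribed bluffs gain
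\[
(P+1)\left\{\theta-\E[d(z)\mid x]\right\}+2\rho(x).
\]
We make this zero for all three values of $x$ by choosing
\[
d(\mathrm J)=d(\mathrm Q)=\theta-2\beta\epsilon,\qquad
\pi d(\mathrm K)+(1-\pi)d(\mathrm J)=\theta+2\beta\pi(1-\theta)\epsilon.
\]
These frequencies lie in $(0,1)$ for small $\epsilon$. The bluffs that are not prescribed make a loss, so her strategy is optimal. Since her bluffs break even, (\ref{eqn_E}) shows that her profit from the last two hands exceeds the standard value by $(\E[d(z)\mid x]-\theta)/12=\beta\rho(x)/6$. In particular, folding K in the first hand, after a bet and a fold, costs her a further $k=\beta\epsilon/6$.

In the first hand, the later profits of $Y$ and $Z$ do not depend on what they do, and those of $X$ vary by $O(\epsilon)$. Player $Y$ is indifferent about bluffing. Player $X$ is indifferent with K if $2(P+1)t-2+(2+2t)k=0$, so we take
\[
t=\frac{1-k}{P+1+k}=\beta-O(\epsilon).
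\]
All the other preferences are strict in the standard equilibrium, and persist for small $\epsilon$.

We have constructed a sequential equilibrium. Over the whole match, $Y$ expects zero and $Z$ expects $(P-2)(\beta-t)/12>0$. Varying $\epsilon$ gives a segment.

\subsection{$P=5$}
As found in \cite{B1}, and as the table confirms, $b_J=b_Q=b/2$, $c_K=c_Q=0$ and $d_K=1$ is an equilibrium for $\frac13\leq b\leq\frac25$. It has $E_1=-b/8$ and $E_3=1/12$. Varying $b$ in one hand gives a segment.

\subsection{$P>5$}
The standard equilibrium has $b_J=b_Q=1/P$, $c_K=\theta-1$, $c_Q=0$ and $d_K=1$. The only indifferences in the table are those of Seat 3 with a low card and Seat 1 with K. Select $m+1$ hands with the same seating, and play the standard equilibrium in the first $m$. If all of these end bet/fold/fold, make two changes in the last hand.
\begin{itemize}
\item If Seat 3 held A in all $m$ hands, she uses $b_J=2/P$ and $b_Q=0$.
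\item If Seat 1 held a low card in all $m$ hands, she uses $c_Q=\epsilon$.
\end{itemize}
Seat 2 folds only low cards and Seat 3 never bets K. When the second condition holds, Seat 1 therefore knows that the first holds, and is indifferent with Q. In every case she is playing a best reply and receives her standard profit. Seat 3 remains indifferent about bluffing because $d_K=1$, and gains $c_Q/24$.

Whatever card Seat 2 folded in one of the $m$ hands, he assigns positive probability to the bet having been a bluff. His probability that the first condition holds is therefore at most $\gamma^m$, for some $\gamma<1$. His gain from calling with Q in the last hand is at most
\[
-1+\frac6{P(P+1)}+\frac{6\gamma^m}{P},
\]
which is negative if we fix $m$ large enough. His two decisions with K remain strict for small $\epsilon$. His standard strategy is thus optimal, and gives his standard profit up to $O(\epsilon)$, because $b=2/P$ in every case.

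In the first $m$ hands, strict preferences persist for small $\epsilon$. Seat 1 remains indifferent with K because her later profit is constant. If Seat 3 holds a low card in one of these hands, she knows that the second condition cannot be met together with bet/fold/fold, so she too remains indifferent. We have a sequential equilibrium in which Seat 3 gains $12^{-m}\epsilon/24$ from Seat 2. Varying $\epsilon$ gives a segment, and completes the proof of Theorem~\ref{thm_kuhn}.

\subsection{The full street game}\label{ap_full}
In standard Kuhn poker, $P=3$ and each seat in turn may bet if nobody has yet done so. The other two then respond in order. We check that part of the family in \cite{SGS} is sequential. Let $0<s<\frac14$. The betting frequencies with (J, Q, K, A) are zero for Seat 1, $(s,s,0,4s)$ for Seat 2 and $(\frac14,\frac14,0,1)$ for Seat 3. Seat 1 trembles to a bet in the limiting proportions $1:1:0:4$. The first player to respond calls only with A. The second calls with A and, after a fold, with K at frequency $d$, where $d=\frac12(1+3s)$ against Seat 3 and $d=\frac12$ otherwise.

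We again sum over deals. Each low card is bet a quarter as often as A, so the second player to respond is indifferent with K after a fold. For the first, calling with K gains $-2s$ against Seat 2, a positive multiple of this against Seat 1, and $-\frac12(1-4s)$ against Seat 3. Calls with Q and overcalls with K lose. A bluff gains $2-4d=0$ in Seats 1 and 2, and $2+6s-4d=0$ in Seat 3. With A, a bet from Seat 1 or 2 wins one extra unit, whilst checking wins $1+\frac72s$ or $1$ respectively. With K, a bet from these seats returns $2$, whilst checking returns $\frac92(1-s)$ or $\frac92$. Seat 3 clearly should bet A and check K. The profile is therefore a sequential equilibrium, with $E_1=-(1+2s)/48$ and $E_2=-1/48$. This gives a segment in $\Eq_1$, and completes the proof of Theorem~\ref{thm_all}.

\section{One-third street Kuhn poker: The value of $\kappa$}\label{ap_kappa}
\subsection{A single hand}\label{ap_one}
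We measure profits ex-showdown, that is, relative to the result of a check. This does not change their expectations. Define
\[
(d,o)=\left(\frac{P-2}{P+1},\,0\right)\mbox{ for }P\leq P_0,\qquad
(d,o)=\left(\frac{P^2-P-3}{D},\,\frac{P^2-3P-1}{D}\right)\mbox{ for }P>P_0,
\]
and
\[
24V_1=-\frac{2(P-2)}{P},\qquad24V_2=-2d,\qquad24V_3=2\theta.
\]
Then $V_1+V_2+V_3=-3\bar\kappa$. We show that the victim can guarantee $V_j$ in Seat $j$ against every pair of pure strategies for the hand. She can then do so however the allies' choices depend on the past, and so $\kappa\leq\bar\kappa$. In a pure strategy, $B_x\in\{0,1\}$ indicates that Seat 3 bets card $x$, and $C_x\in\{0,1\}$ that Seat 1 calls with it. All totals are sums over the 24 deals.

{\em Victim in Seat 3.} She bets A, and each low card at frequency $\beta$. Let $N$ be the number of the four holdings KQ, QK, KJ and JK with which at least one ally calls. Her total is at least
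\[
N+\beta\{4P-8-(P+1)N\}=2\theta.
\]
The allies hold her to this by using $c_K=d_K=\theta/2$ and $c_Q=0$.

{\em Victim in Seat 1.} She calls with A, and with K at frequency $k=(P-2)/P$. With A she gains at least $2(B_J+B_Q)$. With K she gains at least $-2k+(B_J+B_Q)(kP-P)$. Her total is at least $-2k=24V_1$. The allies hold her to this if Seat 3 bets A, bets Q at frequency $2/P$ and otherwise checks, and Seat 2 overcalls only with A. What Seat 2 does after she folds has no effect on her.

{\em Victim in Seat 2.} She calls with A, and with K at frequency $d$ after a fold and $o$ after a call. Her total is at least $F(B_J,C_Q)+F(B_Q,C_J)$, where
\[
F(B,C)=B(2+C)+B\{-P+(1-C)(P+1)d+C(P+2)o\}-Bo-\{(1-C)d+Co\}.
\]
The first term bounds her gain with A. The other three bound her gain with K when the allies both hold low cards, when Seat 1 holds A, and when Seat 3 holds A. We have
\[
F(0,0)=-d,\quad F(0,1)=-o>-d,\quad F(1,0)=2-P+Pd-o=-d,
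\]
and $F(1,1)=3-P+Po\geq-d$, with equality for $P\geq P_0$. Her total is therefore at least $-2d$.

In the {\em plain} strategy for the allies, Seat 3 bets A, bets Q at frequency $2\beta$ and otherwise checks, and Seat 1 calls only with A. By (\ref{eqn_E}), this holds her to $-(P-2)/\{12(P+1)\}=V_2+G$, where $G=3(\bar\kappa-\kappa_0)$. Hence $\kappa\geq\kappa_0$, which settles the case $P\leq P_0$. From now on $P>P_0$, and we note that $G<\beta/12<1/48$.

The {\em squeeze} uses a shared secret bit $W$, equal to one with probability $w=2/D$. Seat 3 always bets A and checks K and J. He bets Q with probability one if $W=1$, and with probability $q=2P/(D-2)$ if $W=0$. Seat 1 calls with A, and also with J if $W=1$. The overall bluffing frequency is $b=2(P+1)/D$. The victim's gains from calling with K, after a fold and after a call, are
\[
(P+1)(b-w)-(2-w)=0\quad\mbox{and}\quad(P+2)w-w-b=0.
\]
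With a low card she cannot win. Her best total is thus $(2-P)b+w=-2d$, and the squeeze holds her to $V_2$.

Independent strategies cannot do this. If they did, her strategy $(d,o)$ would be a best reply, and our lower bound would be attained by every pair of pure strategies used. Such a pair bets A, checks K, calls with A if it ever bluffs, and has $(B,C)\neq(0,1)$ for both $(B_J,C_Q)$ and $(B_Q,C_J)$. Let $p_0$ and $p_1$ be the probabilities that $(B,C)=(1,0)$ and $(1,1)$, each summed over these two cases. Since $0<o<d<1$, the victim is indifferent at both decisions with K, so $(P+1)p_0=2-p_1$ and $Pp_1=p_0$. Thus $p_1>0$ and $p_0+p_1=2(P+1)/D<1$. However, in a case where $C=1$ has positive probability, independence and the absence of $(0,1)$ force $B=1$ with certainty, a contradiction. The one-hand minmax is attained, so this proves the last statement of Theorem~\ref{thm_kappa}.

\subsection{The key used by the squeeze}
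We use natural logarithms, and write $h$ for the binary entropy and $I$ for mutual information. We need two standard results, in which $o(1)$ refers to total variation distance as $\ell\to\infty$.
\begin{itemize}
\item {\em Soft covering} \cite{Wyn}, \cite[Lemma IV.1]{Cuff}. Let $(W,O)$ take finitely many values and let $R>I(W;O)$. There is a list of $\lceil e^{\ell R}\rceil$ sequences $(W_1,\ldots,W_\ell)$ with the following property. If one is chosen uniformly, and each $O_t$ is drawn independently from the law of $O$ given $W=W_t$, then $(O_1,\ldots,O_\ell)$ is within $o(1)$ of a sequence of independent copies of $O$.
\item {\em Extraction} \cite{VV}. A string of independent bits with a fixed bias, or two independent such strings, with lengths proportional to $\ell$ and total entropy at least $\ell S$, where $S>R$, can be mapped to an index that is within $o(1)$ of uniform on $\lceil e^{\ell R}\rceil$ values.
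\end{itemize}
In the squeeze, let $O$ consist of the deal and the actions of both allies. The victim acts last, so she cannot influence $O$, and it includes everything that she can learn from the hand. If Seat 1 holds J and Seat 3 holds A or Q, which has probability $\frac16$, then $O$ determines $W$. If Seat 3 holds Q and Seat 1 holds K or A, which also has probability $\frac16$, it reveals only $B_Q$. Otherwise it reveals nothing. Now $h(w)\leq w\ln(e/w)$. Also $I(W;B_Q)\leq w\ln(1/q)$, since mutual information is at most the mean relative entropy from any fixed law, here that of $B_Q$ given $W=0$. Therefore
\begin{equation}
I(W;O)=\frac{h(w)+I(W;B_Q)}6\leq\bar R(P)\equiv\frac{\Lambda}{3D},\qquad\Lambda=1+\ln\frac{D(D-2)}{4P}.\label{eqn_R}
\end{equation}

\subsection{The key made by folding}
When the victim is in Seat 1 or 3, the allies use the strategies of Appendix~\ref{ap_one}, with the following additions.

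If she folds in Seat 1, the ally in Seat 2 folds A and Q and calls with K and J. After bet/fold/fold the allies hold A and Q, and both know in which order. Whatever the victim holds, the odds that the bettor had Q are $a:1$, where $a=2/P$. We call this a secret of the first kind. The probability that she holds J, the allies hold A and Q, and there is a bet, is $\nu=(1+a)/24$. If she always folds J, the entropy made per round is therefore at least
\[
S(P)=\nu\,h\!\left(\frac a{1+a}\right)=\frac{(1+a)\ln(1+a)-a\ln a}{24}.
\]

If table talk is allowed, and both allies have folded to her bet from Seat 3, each says whether he held a low card. If both did, they know who held J, and for the victim this is a fair bit. We call it a secret of the second kind. If she always bets A, these arise at a rate of at least $\frac1{12}$ per round.

We claim that
\begin{equation}
S>\bar R\quad\mbox{for }P\geq9,\qquad S+\tfrac1{12}\ln2>\bar R\quad\mbox{for }P\geq P_0.\label{eqn_budget}
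\end{equation}
The function $S$ increases with $a$, whilst $24S/a$ has derivative $-a^{-2}\ln(1+a)<0$. Hence $S$ decreases and $PS$ increases with $P$. For $P\geq P_0$ we have $0<P\Lambda'\leq3$, $\Lambda>3.7$ and $PD'/D>1$, so $\bar R$ decreases. For $P\geq9$ we have $\Lambda>6$ and $PD'/D>1.8$, so $P\bar R$ decreases. Both claims now follow from
\[
\bar R(9)<0.0236<0.0241<S(9),\qquad
\bar R(P_0)<0.0816<0.0819<S(9)+\tfrac1{12}\ln2.
\]

\subsection{The allies' strategy for the match}
Suppose that $P\geq9$ or that table talk is allowed. Without table talk, omit all mention of the second kind of secret in what follows. Divide the match into blocks of $N$ rounds. In the first block the allies use the plain strategy when the victim is in Seat 2. At the end of each block, let $\ell\leq N$ be the largest integer for which the block produced at least $\ell\nu$ secrets of the first kind and $\ell/12$ of the second. The allies apply extraction to the first $\lceil\ell\nu\rceil$ and $\lceil\ell/12\rceil$ of these, and use the resulting index to choose $(W_1,\ldots,W_\ell)$ from the soft covering list. This is possible by (\ref{eqn_R}) and (\ref{eqn_budget}). In the next block they squeeze with these bits in the first $\ell$ hands in which the victim is in Seat 2, and use the plain strategy in the other $N-\ell$.

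A secret has no effect on the rest of the block in which it is made. Given everything that the victim has seen by the end of that block, which includes $\ell$, the secrets are therefore independent and have the stated laws. The sequence $(O_1,\ldots,O_\ell)$ in the next block is then within $o(1)$ of that produced by independent squeezes, and she has no other source of information about the key. Profits are bounded, so, whatever she does, her expected total from Seat 2 in the next block is at most
\begin{equation}
NV_2+G\,\E(N-\ell)+o(N).\label{eqn_next}
\end{equation}

She may try to reduce $\ell$. In the current block, let $N_J$ count the hands in which she calls with J in Seat 1 whilst the allies hold A and Q. Let $N_A$ count those in which she checks A in Seat 3 whilst the allies hold low cards. The number of secrets of the first kind is at least a binomial variable of mean $N\nu$, less $N_J$. The number of the second kind is at least a binomial variable of mean $N/12$, less $N_A$. Hence
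\[
\E(N-\ell)\leq\E N_J/\nu+12\,\E N_A+O(\sqrt N).
\]
Each call with J costs her one unit. Each check with A costs her $\theta/3$ on average, and, independently of her decision, the allies hold low cards in one third of these hands. Her expected total from Seats 1 and 3 in the current block is therefore at most
\begin{equation}
N(V_1+V_3)-\E N_J-\theta\,\E N_A.\label{eqn_now}
\end{equation}
Since $G/\nu<\frac12$ and $12G<\frac14<\theta$, the sum of (\ref{eqn_next}) and (\ref{eqn_now}) is at most $-3N\bar\kappa+o(N)$, uniformly over her strategies. Summing over many blocks, so that the first and last are negligible, and then letting $N\to\infty$, we obtain $\kappa\geq\bar\kappa$. This completes the proof of Theorem~\ref{thm_kappa}.

\end{document}
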